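\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\tq}{\tilde{q}}

\title{Just How Sorted? Limit Laws for Quicksort\\ with Bradley--Terry Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ranking produced by Quicksort when comparisons follow a Bradley--Terry model whose $n$ parameters form a Poisson process of rate $\lambda$.
Maystre and Grossglauser proved that its total displacement is $O(\lambda^2 n)$ and that its maximum displacement is $O(\lambda\log n)$.
We replace both bounds by limit theorems, which also allow $\lambda$ to grow with $n$.
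The total displacement is $(\gamma+o(1))\lambda n$ with $\log 2\le\gamma\le 2\log 2$.
The maximum displacement is centered at $(\log n-\log\log n)/\log(1+1/\lambda)$ and follows an explicit law of Gumbel type.
For fixed $\lambda$, we then show that $O(n\log n)$ further comparisons reduce the maximum displacement to $(1+o(1))\log n/\log\log n$.
This is optimal, including the constant, among methods that compare no pair twice.
\end{abstract}

\section{Introduction}

Sorting algorithms offer a cheap way of choosing which pairs to compare when a ranking must be learned from noisy judgments.
Their weakness is that they trust every answer: one wrong outcome can send an item to the wrong part of the list for good.
\citet{mg} showed that the damage is limited for Quicksort under the Bradley--Terry (BT) model.
They let the parameters of the $n$ items form a Poisson process of rate $\lambda$, so that a larger $\lambda$ means more noise.
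Their main theorem states that, with high probability, the output $\sigma$ satisfies
\begin{equation}\label{eq:old}
\sum_i|\sigma(i)-i|=O(\lambda^2n),\qquad \max_i|\sigma(i)-i|=O(\lambda\log n).
\end{equation}
Their simulations suggested that the first quantity is linear in $\lambda$ and that the second bound is tight.
We prove both statements in a sharp form, and we determine how much better another method can do.

First, we show that the output has $(\log2+o(1))\lambda n$ inversions, and we prove a law of large numbers for the total displacement on the scale $\lambda n$.

Second, we find the asymptotic distribution of the maximum displacement.
This is our main result.
Uniformly in $k$,
\[
\PP\Big[\max_i|\sigma(i)-i|<k\Big]
=\exp\bigg[-\frac{2n(\lambda+1)}{k}\Big(\frac{\lambda}{\lambda+1}\Big)^k\bigg]+o(1).
\]
The formula holds from constant $\lambda$ up to $\lambda=o(n/\log n)$, beyond which the second bound in \eqref{eq:old} is trivial.

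Third, we consider all methods that, like Quicksort, compare no pair twice.
For fixed $\lambda\ge1$, the smallest achievable maximum displacement is $(1+o(1))\log n/\log\log n$, and the smallest total displacement is $\Theta(\sqrt\lambda\,n)$.
Quicksort followed by one counting pass attains both with $O(n\log n)$ comparisons.

\subsection{Preliminaries and Notation}

The items are $[n]=\{1,\dots,n\}$, with parameters $\theta_1<\dots<\theta_n$ and distances $d_{ij}=|\theta_i-\theta_j|$.
In the BT model, $i$ beats $j$ with probability
\[
f_{ij}=F(\theta_i-\theta_j),\qquad F(x)=1/(1+e^{-x})\le\min(1,e^x),
\]
independently for all pairs given $\bm\theta$.
As no pair is compared twice, we draw all outcomes in advance.
A pair is an \emph{error} if its smaller item wins, and $z_{ij}=z_{ji}$ is the indicator of this event.
The \emph{length} of the pair is $|i-j|$.

In the \emph{Poisson model}, the gaps $x_i=\theta_{i+1}-\theta_i$ are independent exponential variables of rate $\lambda$.
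We write
\[
q=\frac{\lambda}{\lambda+1},\quad \tq=\frac{\lambda+1}{\lambda+2},
\qquad\text{so that}\qquad \EE e^{-x_i}=q,\quad \EE e^{-2x_i}=q\tq .
\]
Unless it is said to be fixed, $\lambda$ may depend on $n$.
We always assume $\lambda\ge\lambda_0$ for an arbitrary constant $\lambda_0>0$, on which other constants may depend.

A ranking $\sigma$ gives rank $\sigma(i)$ to item $i$.
An \emph{inversion} is a pair $i<j$ with $\sigma(i)>\sigma(j)$, and $K(\sigma)$ is the number of inversions.
The total and maximum displacements are
\[
\Delta(\sigma)=\sum_i|\sigma(i)-i|,\qquad M(\sigma)=\max_i|\sigma(i)-i|.
\]
One has $K\le\Delta\le2K$ \citep{dg}.
The difference $\sigma(i)-i$ is the number of inversions in which $i$ is the smaller item, minus the number in which it is the larger.
Hence an item displaced by $k$ belongs to an inversion of length at least $k$.

Logarithms are natural, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.
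We write $O_P(1)$ for a term that is bounded in probability.

\paragraph{Outline of the paper.}
Section~\ref{sec:rel} discusses earlier work.
Section~\ref{sec:th} presents the results, and Section~\ref{sec:con} lists what remains open.
Complete proofs of the theorems are in Appendix~\ref{app}.

\section{Related Work}\label{sec:rel}

\paragraph{Quicksort.}
The closest work is that of \citet{mg}, and we know of no later improvement of \eqref{eq:old}.
They use a theorem of \citet{ailon}: under the BT model, Quicksort orders each pair with the same probabilities as a direct comparison would.
That theorem readily gives the \emph{expected} number of inversions, and we claim no novelty for this step.
\citet{am} bound the expected loss of Quicksort for arbitrary outcomes.
\citet{alonso} obtain limit laws for the number of inversions when the error probability is the same for all pairs.
None of these results determines the maximum displacement.

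\paragraph{Persistent errors.}
\citet{bm} consider sorting without repeated comparisons when each outcome is wrong with a constant probability.
In that model a maximum displacement of order $\log n$ is unavoidable \citep{g17}, and for small error probabilities it is attained in time $O(n\log n)$ \citep{g19}.
Our Algorithm~\ref{alg:count} borrows from the last two papers the idea of counting wins within a window.
Theorem~\ref{thm:opt} shows that the optimal order is different in the Poisson model.

\paragraph{Ranking under the BT model.}
\citet{cgz} find the minimax number of inversions for nearly evenly spaced parameters.
The rate $\sqrt\lambda\,n$ of Theorem~\ref{thm:opt} corresponds to their polynomial rate, although their upper bound assumes that each sampled pair is compared $\omega(\log n)$ times.
Active methods such as those of \citet{sz} and \citet{fal} ensure that only items with close parameters are inverted, which also limits the displacement.
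They do so by repeating comparisons, and so fall outside the class considered here.

\section{Theoretical Results}\label{sec:th}

We first give two lemmas that do not depend on the Poisson model.
As in randomized search trees \citep{sa}, we generate the pivots from random priorities.
Each item $i$ receives an independent exponential \emph{clock} $U_i$ of rate one.

\begin{algorithm}[ht]
\caption{Quicksort}\label{alg:qs}
\begin{algorithmic}[1]
\Require working set $V$
\State \textbf{if} $V=\varnothing$ \textbf{then return} the empty list
\State $p\gets$ the item of $V$ with the smallest clock
\State $V^-\gets\{j\in V: p\text{ beats }j\}$, \ $V^+\gets\{j\in V: j\text{ beats }p\}$
\State \Return $\text{Quicksort}(V^-)\cdot p\cdot\text{Quicksort}(V^+)$
\end{algorithmic}
\end{algorithm}

Every item $p$ is the pivot of exactly one working set $V_p$, which we regard as being partitioned at time $U_p$.
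The pivot \emph{separates} the pairs of $V_p$ that lie within neither $V^-$ nor $V^+$.
The \emph{ancestors} of $p$ are the pivots of the working sets that strictly contain $V_p$.
By memorylessness, a working set $V$ waits for an exponential time of rate $|V|$ and then receives a uniform pivot.
Algorithm~\ref{alg:qs} is thus the usual randomized Quicksort.
Since ancestors have smaller clocks, we have two further facts.
\begin{itemize}
\item[(F1)] If $U_j>U_p$, and $j$ and $p$ have the same outcome against every item whose clock is below $U_p$, then $j\in V_p$.
\item[(F2)] The items with clocks at most $t$ are ordered as if Quicksort had been run on them alone.
\end{itemize}

The first lemma describes how quickly the working sets shrink.
Part (a) is due to \citet{mg}.

\begin{lemma}\label{lem:time}
Fix arbitrary outcomes.
\begin{itemize}
\item[(a)] W.h.p.\ the recursion has depth $O(\log n)$, and so uses $O(n\log n)$ comparisons.
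\item[(b)] W.h.p.\ $U_p\le(\log n)^3/|V_p|$ for every $p$.
\item[(c)] The number $Q_t$ of pairs not separated by time $t$ satisfies $\EE Q_t\le3n/(2t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Among any three items, at least one beats exactly one of the other two.
For a working set of size $v$, the number of separated pairs, summed over the $v$ possible pivots, is therefore at least
\[
2\binom v2+\binom v3=\frac{v+4}{3}\binom v2 .
\]
So a uniform pivot separates at least a third of the pairs on average.
The expected number of pairs that survive $h$ levels is at most $n^2(2/3)^h$, which gives (a).
W.h.p.\ none of the $n$ working sets $V$ waits longer than $2\log n/|V|$.
As $U_p$ is the sum of the waiting times of the working sets containing $V_p$, (b) follows from (a).
Finally, $Q_t$ decreases at a mean rate of at least $\frac23\sum_V\binom{|V|}2^2/|V|\ge 2Q_t^2/(3n)$, by Cauchy--Schwarz over the current working sets.
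Thus $\frac{d}{dt}\EE Q_t\le-2(\EE Q_t)^2/(3n)$, which gives (c).
\end{proof}

The second lemma concerns the indicators $I_{ij}=\mathbf 1\{\sigma(i)>\sigma(j)\}$.
Part (a) is Theorem~4.1 of \citet{ailon}, here conditioned on the clocks.
The other parts extend it to several pairs.

\begin{lemma}\label{lem:pairs}
Fix $\bm\theta$ and the clocks, and draw the outcomes from the BT model.
\begin{itemize}
\item[(a)] $\PP[I_{ij}=1]=f_{ij}$ for all $i\ne j$.
\item[(b)] The indicators of disjoint pairs are mutually independent.
\item[(c)] The probability that $I_{ij}=I_{ij'}=1$ and that different pivots separate $j$ and $j'$ from $i$ is at most $2f_{ij}f_{ij'}$.
\end{itemize}
\end{lemma}

\begin{proof}
Perform the partitions in the order of the clocks, revealing outcomes as they are used.
Let $\phi_{ij}$ equal $f_{ij}$ until $i$ and $j$ are separated, and $I_{ij}$ from then on.
Consider the partition of a set that contains both.
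If the pivot is $i$ or $j$, the new value has mean $f_{ij}$.
Any other pivot $p$ separates them in the two possible ways with odds
\[
\frac{f_{ip}f_{pj}}{f_{jp}f_{pi}}=e^{\theta_i-\theta_j}=\frac{f_{ij}}{f_{ji}},
\]
so the mean is again $f_{ij}$.
Hence $\phi_{ij}$ is a martingale, which proves (a).
In each partition, the updates of disjoint pairs depend on disjoint sets of fresh outcomes.
Every product of their martingales is then a martingale, which proves (b).
For (c), stop when $j$ is separated from $i$.
If $j'$ is still with $i$, then $I_{ij'}=1$ has conditional probability $f_{ij'}$.
This case contributes at most $f_{ij}f_{ij'}$, and so does the case where $j'$ leaves first.
\end{proof}

\subsection{Displacement in the Poisson Model}

In this section, $\sigma$ is the output of Quicksort in the Poisson model.
We begin with the total displacement.

\begin{theorem}\label{thm:total}
\begin{itemize}
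\item[(a)] We have $|\EE K(\sigma)-\lambda n\log2|\le\lambda(\lambda+1)$ and $\Var K(\sigma)=O(\lambda^2n)$.
Consequently, if $\lambda=o(n)$, then $K(\sigma)/(\lambda n)\to\log2$ in probability and $\Delta(\sigma)=\Theta(\lambda n)$ w.h.p.
\item[(b)] There is a function $\gamma:(0,\infty)\to[\log2,2\log2]$, with a limit $\gamma(\infty)$ at infinity, such that in probability
\[
\frac{\Delta(\sigma)}{\lambda n}\to
\begin{cases}
\gamma(\lambda)&\text{if $\lambda$ is fixed,}\\
\gamma(\infty)&\text{if $\lambda\to\infty$ and $\lambda=o(n)$.}
\end{cases}
\]
\end{itemize}
\end{theorem}

\noindent\emph{Sketch (full proof in Appendix~\ref{app:total}).}
Given $\bm\theta$, only inversions that share an item can be correlated, and this controls the variance.
For fixed $\lambda$, the items fall into finite blocks with no errors between blocks, and the ergodic theorem applies.
For growing $\lambda$, the items with the smallest clocks form an instance of fixed rate, whose rescaled displacement approximates that of $\sigma$.

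\medskip
We now come to the main result.

\begin{theorem}\label{thm:max}
Suppose that $\lambda=o(n/\log n)$, and let $\mu_k=2n(\lambda+1)q^k/k$.
Then
\[
\sup_{k\in\{1,2,\dots\}}\big|\PP[M(\sigma)<k]-e^{-\mu_k}\big|\to0 .
\]
In particular,
\[
M(\sigma)=\frac{\log n-\log\log n+O_P(1)}{\log(1+1/\lambda)} .
\]
If also $\lambda\to\infty$, then $M(\sigma)\log(1+1/\lambda)-\log(2n/\log n)$ converges in distribution to the Gumbel law, with distribution function $\exp(-e^{-x})$.
\end{theorem}

\noindent\emph{Sketch (full proof in Appendix~\ref{app:max}).}
We show that every extreme displacement comes from a single jump.
An item $i$ errs against a pivot $p$ that is $s$ positions away, and $p$ has the smallest clock among the items from $i$ to $p$.
This has probability about $q^s/s$.
The item then lands near $p$, which is itself shifted by its other errors.
Averaging over the shifts in the two directions multiplies the rate of extreme displacements by $2$ and by $1/2$, so the corrections cancel.
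The number of extreme jumps is asymptotically Poisson with mean $\mu_k$.

\subsection{Optimal Displacement without Repeated Comparisons}

Since the worst displacements are caused by isolated errors, a few more comparisons can expose them.
Algorithm~\ref{alg:count} does this, given only an upper bound on $\lambda$.

\begin{algorithm}[ht]
\caption{Sort and count}\label{alg:count}
\begin{algorithmic}[1]
\Require set of items $V$, window $W$
\State $\sigma\gets\text{Quicksort}(V)$
\State compare each pair with $|\sigma(i)-\sigma(j)|\le W$ that has not been compared yet
\State award each pair with $|\sigma(i)-\sigma(j)|>W$ to the item that $\sigma$ ranks higher
\State \Return the ranking $\hat\sigma$ by increasing number of wins, with ties broken arbitrarily
\end{algorithmic}
\end{algorithm}

For the lower bounds, the items are presented under uniformly random labels, so that their names carry no information.

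\begin{theorem}\label{thm:opt}
Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and consider the Poisson model.
\begin{itemize}
\item[(a)] Let $6(\lambda+1)\log n\le W=O(\log n)$.
Algorithm~\ref{alg:count} compares no pair twice.
W.h.p.\ it uses $O(n\log n)$ comparisons and satisfies
\[
M(\hat\sigma)\le(1+\varepsilon)\frac{\log n}{\log\log n},\qquad \Delta(\hat\sigma)\le3\sqrt\lambda\,n .
\]
\item[(b)] The output $\tau$ of any method that compares no pair twice satisfies $M(\tau)\ge(1-\varepsilon)\log n/\log\log n$ w.h.p.
If $\lambda\ge1$, it also satisfies $\Delta(\tau)\ge c\sqrt\lambda\,n$ w.h.p., for an absolute constant $c>0$.
\end{itemize}
\end{theorem}

\noindent\emph{Sketch (full proof in Appendix~\ref{app:opt}).}
The algorithm recovers the win counts of the complete tournament.
These misplace an item badly only where the parameters are crowded, and the largest crowds have about $\log n/\log\log n$ items.
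Conversely, crowds of slightly smaller size are so numerous that any method misplaces an item across one of them.

\section{Conclusion}\label{sec:con}

In the Poisson model, the total displacement of Quicksort is linear in the noise level, and its maximum displacement is governed by rare single errors with an explicit limit law.
For fixed $\lambda\ge1$, these two quantities exceed the optimum without repeated comparisons by factors of order $\sqrt\lambda$ and $\lambda\log\log n$.
One counting pass closes both gaps.
We have not found a closed form for $\gamma$, and we have proved Theorem~\ref{thm:opt} only for fixed $\lambda$.

\appendix
\section{Proofs}\label{app}

We extend the gaps, clocks and outcomes to items indexed by $\mathbb Z$; Quicksort still runs on $[n]$.
For $i<j$ we take $z_{ij}=\mathbf 1\{\zeta_{ij}<f_{ij}\}$ with independent uniform variables $\zeta_{ij}$.
The triples $(x_i,U_i,(\zeta_{i,i+s})_{s\ge1})$ are i.i.d., so the shift is ergodic.
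Let
\[
A_i=\sum_{j>i}z_{ij},\qquad B_i=\sum_{j<i}z_{ij},
\]
with $j$ ranging over $\mathbb Z$.
These count the points of two independent thinned Poisson processes.
Since $\int_0^\infty F(-x)\,dx=\log2$, they are independent Poisson variables of mean $\lambda\log2$.
We often use $\EE z_{ij}\le q^{|i-j|}$, the identities
\[
\sum_{s\ge1}q^s=\lambda,\qquad \sum_{s\ge1}sq^s=\lambda(\lambda+1),\qquad \sum_{s,s'\ge1}q^{\max(s,s')}=\lambda(2\lambda+1),
\]
and the Chernoff bound
\begin{equation}\label{eq:poi}
\PP[\mathrm{Poisson}(\nu)\ge y]\le(e\nu/y)^y .
\end{equation}
We write $\ell=\log n$ and $T=(\log\ell)^2$.
The positive constants $c$ and $C$ may change from line to line, and asymptotic estimates are for $n$ large enough.

\subsection{Theorem~\ref{thm:total}}\label{app:total}

\begin{proof}[Proof of Theorem~\ref{thm:total}(a)]
Let $a_s=\EE z_{0s}$, so that $a_s\le q^s$ and $\sum_{s\ge1}a_s=\lambda\log2$.
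By Lemma~\ref{lem:pairs}(a), $\EE K=\sum_{s<n}(n-s)a_s$.
Hence
\[
0\le\lambda n\log2-\EE K\le\sum_ssq^s=\lambda(\lambda+1).
\]

Let $N_i$ be the number of inversions that contain $i$.
Two pairs of lengths $s$ and $s'$ are both inversions with probability at most $q^{\max(s,s')}$, so
\begin{equation}\label{eq:deg}
\EE N_i^2\le4\lambda(2\lambda+1).
\end{equation}
By Lemma~\ref{lem:pairs}(a) and (b), disjoint pairs are uncorrelated given $\bm\theta$.
Therefore $\EE\,\Var[K\mid\bm\theta]\le\sum_i\EE N_i^2=O(\lambda^2n)$.

It remains to bound the variance of $g=\EE[K\mid\bm\theta]=\sum_{1\le i<j\le n}f_{ij}$.
Since $F'(-x)\le e^{-x}$,
\[
\Big|\frac{\partial g}{\partial x_m}\Big|\le\psi_m\psi'_m,\qquad
\psi_m=\sum_{i\le m}e^{-d_{im}},\quad \psi'_m=\sum_{j>m}e^{-d_{m+1,j}} .
\]
The variables $x_m,\psi_m,\psi'_m$ are independent.
The last two have second moments at most $\sum_{s,s'\ge0}q^{\max(s,s')}=O(\lambda^2)$.
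The Efron--Stein inequality gives
\[
\Var\,g\le\sum_m\Var[x_m]\;\EE\psi_m^2\;\EE(\psi_m')^2=O(\lambda^2n).
\]
The remaining claims follow from Chebyshev's inequality and $K\le\Delta\le2K$.
\end{proof}

For part (b) we use the following deterministic bound.

\begin{proposition}[\citealp{mg}, Lemma~3]\label{prop:mg}
The total displacement of the output of Quicksort is at most twice the sum of the lengths of the errors that it samples.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:total}(b)]
\emph{Fixed $\lambda$.}
We prove almost sure convergence.
Say that there is a \emph{cut} at $m$ if $z_{ij}=0$ for all $i\le m<j$.
The sum $\sum_{i\le m<j}f_{ij}$ has finite mean, so $\prod_{i\le m<j}(1-f_{ij})>0$ almost surely.
Cuts thus have positive probability, and by ergodicity they have positive density.
They divide $\mathbb Z$ into finite blocks, and the block containing $n$ has length $o(n)$ almost surely.

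A pivot sends all items of lower blocks to $V^-$ and all items of higher blocks to $V^+$.
By induction, the output on any finite set is the concatenation of the outputs on its intersections with the blocks.
Let $D_i$ be the absolute displacement of $i$ when Quicksort is run on its whole block.
Then $|\sigma(i)-i|=D_i$ outside the blocks of $1$ and $n$.

Let $Z_i=\sum_{j>i}(j-i)z_{ij}$, which has finite mean.
By Proposition~\ref{prop:mg}, each of the two boundary blocks contributes at most twice the sum of its $Z_i$ to either $\Delta(\sigma)$ or $\sum_{i=1}^nD_i$.
This is $o(n)$ almost surely, by the ergodic theorem for $(Z_i)$.
The ergodic theorem for the nonnegative sequence $(D_i)$ now gives $\Delta(\sigma)/n\to\EE D_0$.
We set $\gamma(\lambda)=\EE D_0/\lambda$, which lies in $[\log2,2\log2]$ by part (a).

\smallskip
\emph{Growing $\lambda$.}
For a set $G$ of pairs, let $\delta_i(G)$ be the number of its pairs in which $i$ is the smaller item, minus the number in which it is the larger.
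Put $\Phi(G)=\sum_i|\delta_i(G)|$, and let $G[S]$ be the set of pairs of $G$ inside $S$.
Adding a pair changes $\Phi$ by at most two.
From now on $G$ is the set of inversions of $\sigma$, so that $\Phi(G)=\Delta(\sigma)$.

Fix $\Lambda\ge4$; the constants below do not depend on it.
Define $t<t'$ by $1-e^{-t}=\sqrt\Lambda/\lambda$ and $1-e^{-t'}=\Lambda/\lambda$.
Let $S_0\subseteq S$ be the sets of items of $[n]$ with clocks at most $t$ and $t'$.
By thinning, $S$ consists of the first $|S|$ items of a Poisson model of rate $\Lambda$.
Moreover $|S|\sim\Lambda n/\lambda\to\infty$ in probability.
Fact (F2) and the almost sure convergence above give
\begin{equation}\label{eq:thin}
\frac{\Phi(G[S])}{\Lambda^2n/\lambda}\to\gamma(\Lambda)\quad\text{in probability.}
\end{equation}

Let $G_t\subseteq G$ consist of the inversions separated by time $t$.
By Lemma~\ref{lem:time}(c),
\begin{equation}\label{eq:late}
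\EE|G\setminus G_t|\le\EE Q_t\le C\lambda n/\sqrt\Lambda .
\end{equation}
Given the run up to time $t$, each item outside $S_0$ belongs to $S$ independently with probability
\[
\rho=1-e^{t-t'}=(1+O(\Lambda^{-1/2}))\Lambda/\lambda .
\]
Form $S'\subseteq S$ by keeping all of $S\setminus S_0$, and each item of $S_0$ independently with probability $\rho$.
Then $S'$ is a Bernoulli sample of $[n]$ of density $\rho$, independent of $G_t$.
A pair of $G[S]\setminus G_t[S']$ is either an inversion between $S_0$ and $S$, or a pair of $S\setminus S_0$ not separated by time $t$.
As Lemma~\ref{lem:pairs}(a) holds given the clocks,
\begin{equation}\label{eq:late2}
\EE\big|G[S]\setminus G_t[S']\big|\le\frac{2\Lambda^{3/2}}{\lambda^2}\EE K+\rho^2\EE Q_t\le C\rho^2\lambda n/\sqrt\Lambda .
\end{equation}

Now condition on $G_t$, and let $N_i'\le N_i$ be the number of its pairs that contain $i$.
Given $i\in S'$, the variable $\delta_i(G_t[S'])$ has mean $\rho\delta_i(G_t)$ and variance at most $\rho N'_i$.
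The sum $\sum_{i\in S'}|\delta_i(G_t)|$ has mean $\rho\Phi(G_t)$ and variance at most $\rho\sum_i(N_i')^2$.
By \eqref{eq:deg},
\[
\EE\big|\Phi(G_t[S'])-\rho^2\Phi(G_t)\big|\le C\rho^2\lambda n\big[(\rho\lambda)^{-1/2}+(\rho n)^{-1/2}\big].
\]
Combining this with \eqref{eq:thin}--\eqref{eq:late2} and $\EE\Delta(\sigma)\le2\lambda n$, we obtain
\[
\limsup_{n\to\infty}\ \EE\min\Big(1,\Big|\frac{\Delta(\sigma)}{\lambda n}-\gamma(\Lambda)\Big|\Big)\le\frac{C}{\sqrt\Lambda}.
\]
Using two values of $\Lambda$ shows that $\gamma(\Lambda)$ is Cauchy as $\Lambda\to\infty$.
Letting $\Lambda\to\infty$ finishes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:max}}\label{app:max}

We use the Chen--Stein method in the following form.

\begin{proposition}[\citealp{agg}, Theorem~1]\label{prop:agg}
Let $X=\sum_\alpha X_\alpha$ be a finite sum of indicators.
Suppose that each $X_\alpha$ is independent of the family $(X_\beta)_{\beta\notin\mathcal N_\alpha}$, where $\alpha\in\mathcal N_\alpha$.
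Then $|\PP[X=0]-e^{-\EE X}|\le b_1+b_2$, where
\[
b_1=\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}\EE X_\alpha\,\EE X_\beta,\qquad
b_2=\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\EE[X_\alpha X_\beta].
\]
\end{proposition}

\paragraph{Scales.}
Both $\PP[M<k]$ and $e^{-\mu_k}$ are nondecreasing in $k$.
Also $\mu_1\to\infty$, and $\mu_{k+1}/\mu_k\ge q/2$ is bounded below.
It therefore suffices to treat sequences $k=k_n$ for which $\mu_k$ is bounded away from $0$ and $\infty$.
We fix such a sequence and let constants depend on it.
Then
\[
k=\Theta(\lambda\ell)=o(n),\qquad q^k=\Theta(\ell/n),\qquad e^{-1/\lambda}\le q\le\tq\le e^{-c/\lambda}.
\]
Define
\[
R=\lceil\lambda T\rceil,\qquad r=\Big\lfloor\frac{\lambda}{20}\log\min(\ell,n/k)\Big\rfloor,\qquad \eta=\lambda\ell^{-1/2},\qquad t_1=\ell^3/\lambda .
\]
We have $r/\lambda\to\infty$ and $r<R=o(k)$.
We also have $r\ge c\log\ell$, because $n/k<\ell$ forces $\lambda\ge cn/\ell^2$.
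The quantity $\tq^R\le e^{-cT}$ is smaller than every power of $1/\ell$.
Finally,
\begin{equation}\label{eq:sigma}
\Sigma:=\sum_{s\ge k-r}q^s\le C\,\frac kn\,q^{-r},\qquad q^{-r}\le\min(\ell,n/k)^{1/20}.
\end{equation}

\paragraph{Jumps.}
A \emph{candidate} is an ordered pair $\alpha=(i,p)$ in $[n]$ whose length $s$ lies in $[k-r,k+R]$.
We say that $p$ is \emph{first} if it has the smallest clock among the $s+1$ items from $i$ to $p$.
The candidate is a \emph{jump} if $p$ is first and $z_{ip}=1$.
For $i<p$, its \emph{size} is
\[
Y_\alpha=s+A'-B',\qquad A'=\sum_{p<j\le p+R}z_{pj},\quad B'=\sum_{p-R\le j<p}z_{pj}.
\]
For $i>p$, the size is $s-A'+B'$.
Reversing the order of the items and all the outcomes preserves the model and reverses the output.
We therefore write the arguments for $i<p$ only.

\paragraph{A change of measure.}
Given a candidate, let $\tilde\PP$ be the law under which the gaps between $i$ and $p$ have rate $\lambda+1$, the value $z_{ip}=1$ is imposed, and everything else is generated as before.
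Since $F(-d)=e^{-d}F(d)$, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:tilt}
\PP[\mathcal E,\ z_{ip}=1]=q^s\,\tilde\EE[F(d_{ip})\mathbf 1_{\mathcal E}]\le q^s\,\tilde\PP[\mathcal E].
\end{equation}
Under $\tilde\PP$, the clocks remain independent of the gaps and outcomes, and $\tilde\EE e^{-d_{jj'}}\le\tq^{|j-j'|}$ for all $j,j'$.

Call a family of events $(\mathcal E_\alpha)$ \emph{negligible} if $\tilde\PP[\mathcal E_\alpha]=O(\ell^{-1/4}/k)$ uniformly in $\alpha$.
In that case, by \eqref{eq:sigma} and \eqref{eq:tilt}, the probability that $\mathcal E_\alpha$ and $z_{ip}=1$ both hold for some candidate is $O(n\Sigma\ell^{-1/4}/k)=o(1)$.

\medskip
The next two lemmas trace every extreme displacement to a jump.

\begin{lemma}\label{lem:one}
W.h.p., for every $i$ with $|\sigma(i)-i|\ge k$ there is a candidate $(i,p)$ with $z_{ip}=1$, $i\in V_p$ and $U_p\le t_1$.
\end{lemma}

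\begin{proof}
Let $m=i+k-R$.
Group the items $j>m$ with $I_{ij}=1$ according to the pivot that separates them from $i$.
By Lemma~\ref{lem:pairs}(c), the expected number of ordered pairs of such items in different groups is at most
\[
2\sum_{j,j'>m}\EE e^{-d_{ij}-d_{ij'}}\le C\lambda^2(q\tq)^{k-R}\le\lambda^2n^{-1-c}.
\]
So w.h.p.\ this number is at most $\lambda^2$ for every $i$.
Assume this, and suppose that $\sigma(i)-i\ge k$.
The groups then hold at least $R\ge\lambda$ items in total.
The number of ordered pairs in different groups is at least this total times the number of items outside the largest group.
Hence at most $\lambda$ items lie outside the largest group.

Let $p$ be the pivot of that group.
Then $i\in V_p$, either $p=i$ or $i$ beats $p$, and
\begin{equation}\label{eq:group}
\#\{j>m:\ j=p\text{ or }p\text{ beats }j\}\ge R-\lambda\ge R/2 .
\end{equation}
Also $|V_p|\ge R/2\ge\lambda$, so we may assume $U_p\le t_1$ by Lemma~\ref{lem:time}(b).
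We bound, for a given $i$, the probability that such a $p$ exists in each of three ranges.

\emph{Case $p\le m$.}
Condition on the gaps and outcomes among the items up to $m$.
The count in \eqref{eq:group} is dominated by a Poisson variable of mean $\lambda e^{-d_{pm}}$.
By \eqref{eq:poi}, it reaches $R/2$ with probability at most $e^{-d_{pm}}(2e/T)^{R/2}$.
If $p>i$, the event that $i$ beats $p$ contributes a further factor of at most $e^{-d_{ip}}$.
The total probability is at most
\[
\Big(\frac{2e}{T}\Big)^{R/2}\sum_{p\le m}q^{m-\min(i,p)}
\le\Big(\frac{2e}{Tq^2}\Big)^{R/2}(k+\lambda)q^k
\le Ce^{-R}\frac{\lambda\ell^2}{n}=o(1/n).
\]

\emph{Case $m<p<i+k-r$.}
Put $y=i+k-p>r$.
Since $p-m=R-y$, \eqref{eq:group} implies $A_p\ge y-\lambda\ge y/2$.
As $A_p$ is independent of $z_{ip}$, the probability is at most
\[
\sum_{y>r}q^{k-y}\Big(\frac{2e\lambda}{r}\Big)^{y/2}=o(q^k/\ell)=o(1/n),
\]
where we used $r/\lambda\to\infty$ and $r\ge c\log\ell$.

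\emph{Case $p>i+k+R$.}
We need $z_{ip}=1$ and $U_p\le t_1$.
The probability is at most $t_1\lambda q^{k+R}=O(\ell^4q^R/n)=o(1/n)$.

A union bound over $i$ leaves only the case in which $(i,p)$ is a candidate.
\end{proof}

\begin{lemma}\label{lem:first}
W.h.p., every candidate with $z_{ip}=1$, $i\in V_p$ and $U_p\le t_1$ is a jump.
\end{lemma}

\begin{proof}
We show that the events $\mathcal E_\alpha=\{i\in V_p,\ U_p\le t_1,\ p\text{ is not first}\}$ are negligible.
Work under $\tilde\PP$ given $U_p=u$, and call an item \emph{early} if its clock is below $u$.
The items other than $p$ are early independently, with probability $1-e^{-u}\le u$.
On $\mathcal E_\alpha$, the item $i$ is not early.

A \emph{witness} is an error $\{j,j'\}$ such that $j'\notin\{i,p\}$ is early and $j$ is either $i$, $p$, or an early item between them.
The expected number of witnesses of length at least $b$ is at most
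\begin{equation}\label{eq:wit}
C(1+uk)\,u\lambda\,\tq^{\,b}.
\end{equation}

\emph{Case $u\le T/k$.}
Suppose that $\mathcal E_\alpha$ holds and that there is no witness.
Let $j$ have the smallest clock in $[i,p]$, so that $j$ is early and $i<j<p$.
The items with smaller clocks lie outside $[i,p]$, and $i,j,p$ make no errors against them.
By (F1), both $i$ and $p$ belong to $V_j$.
But $j$ beats $i$ and loses to $p$, which contradicts $i\in V_p$.
So a witness exists.
The density of $U_p$ is at most one, and integrating \eqref{eq:wit} with $b=1$ bounds this case by $CT^3\lambda/k^2=O(T^3/(\ell k))$.

\emph{Case $T/k<u\le t_1$.}
Let $b=\lfloor k/6\rfloor$.
The interval $[i+2b,p-2b]$ has at least $k/4$ items, so it contains an early item $j$ except with probability at most $e^{-uk/4}$.
Suppose that it does, that $i\in V_p$, and that no witness has length at least $b$.
Each ancestor $a$ of $p$ is early, and $i$ and $p$ have the same outcome against it.
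If both win, then $a<i+b\le j-b$, so $j$ also beats $a$.
If both lose, then $a>p-b\ge j+b$, so $j$ also loses to $a$.
Thus $j\in V_p$, which contradicts $U_j<U_p$.
Integrating over $u$ bounds this case by
\[
\frac4ke^{-T/4}+Ct_1(1+t_1k)\,t_1\lambda\,\tq^{\,b}=O\Big(\frac{e^{-T/4}+\ell^{11}n^{-c}}{k}\Big).
\]
Both bounds are $O(\ell^{-1/4}/k)$.
\end{proof}

Conversely, the size of a jump predicts the displacement that it causes.

\begin{lemma}\label{lem:size}
W.h.p., every jump $\alpha=(i,p)$ satisfies $\big||\sigma(i)-i|-Y_\alpha\big|\le\eta$.
\end{lemma}

\begin{proof}
The expected number of jumps with $p>n-R$ is $O(R\Sigma/k)=o(1)$, so let $p\le n-R$.
Work under $\tilde\PP$ given that $p$ is first, an event of probability $1/(s+1)$.
By the definition of negligible events, it suffices to show that the claim fails with conditional probability $O(\ell^{-1/4})$.

Again call an item early if its clock is below $U_p$.
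No item of $[i,p]$ is early.
As $U_p$ has conditional mean $1/(s+1)$, any other item is early with probability $O(1/k)$, independently of the gaps and outcomes.
So a given item errs against some early item with probability $O(\lambda/k)=O(1/\ell)$.
By (F1), $i\in V_p$ except with probability $O(1/\ell)$, and in that case $\sigma(p)<\sigma(i)$.

Consider the set
\[
H=\{j\in[n]:j<p-R,\ j\ne i\}\cup\{p\}\cup\{j:0<|j-p|\le R,\ p\text{ beats }j\}.
\]
It has $p-1+A'-B'=i+Y_\alpha-1$ elements, whereas $\sigma(i)-1$ items precede $i$ in the output.
When $i\in V_p$, an item $j$ that belongs to exactly one of these two sets differs from $i$ and $p$, and is of one of three kinds.
\begin{enumerate}
\item \emph{$|j-p|\le R$ and $j\notin V_p$.}
By (F1), either some item of $(p,p+R]$ is early, or one of $j$ and $p$ errs against an early item.
The expected number of such $j$ is $O(R^2/k)=O(\lambda T^2/\ell)$.

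\item \emph{$|j-p|>R$ and $\{j,p\}$ is an inversion.}
The order of $j$ and $p$ is settled by time $U_p<U_i$ and does not depend on $z_{ip}$.
So Lemma~\ref{lem:pairs}(a) applies, and the expected number is $O(\lambda\tq^R)$.

\item \emph{$\sigma(p)<\sigma(j)<\sigma(i)$.}
Then $j\in V_p$, $j$ beats $p$, and the recursive call places $j$ before $i$.
By Lemma~\ref{lem:pairs}(a) for that call, this has probability at most $f_{jp}f_{ij}$ given $\bm\theta$ and the clocks.
This product is at most $e^{-d}$, where $d$ is the largest distance among $i,j,p$.
The expected number is $O(k\tq^s)=O(\lambda n^{-c})$.
\end{enumerate}
By Markov's inequality, there are more than $\eta$ such items with probability $O(T^2\ell^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $h=\lfloor\eta\rfloor$, and let $X(y)$ be the number of jumps of size at least $y$.
By Lemmas~\ref{lem:one}--\ref{lem:size}, w.h.p.
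\[
X(k+h)>0\ \Longrightarrow\ M(\sigma)\ge k\ \Longrightarrow\ X(k-h)>0 .
\]
It remains to prove that $\PP[X(y)=0]=e^{-\mu_k}+o(1)$ for $y=k\pm h$.

\emph{The mean.}
By \eqref{eq:tilt} and $1-F(d)\le e^{-d}$, a candidate of length $s$ is counted with probability
\[
\frac{q^s}{s+1}\Big(\tilde\PP[s+A'-B'\ge y]+O(\tq^s)\Big).
\]
Since $R<s$, the law of $(A',B')$ under $\tilde\PP$ does not depend on $s$.
The gaps behind $A'$ have rate $\lambda$, and those behind $B'$ have rate $\lambda+1$.
Continuing the two sums indefinitely at these rates gives independent variables
\[
A\sim\mathrm{Poisson}(\lambda\log2),\qquad B\sim\mathrm{Poisson}((\lambda+1)\log2),
\]
with $A\ge A'$, $B\ge B'$ and $\EE[A-A'+B-B']=O(\lambda\tq^R)=o(\lambda)$.
There are $2(n-s)\sim2n$ candidates of each length $s\sim k$.
Summing over $s$, and using \eqref{eq:sigma} for the error terms, we get $\EE X(y)=(1+o(1))\mu_k\EE\xi+o(1)$, where
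\[
\xi=(1-q)\sum_{s=k-r}^{k+R}q^{s-k}\,\mathbf 1\{s\ge y-A'+B'\}
=\big(q^{\max(y-k-A'+B',\,-r)}-q^{R+1}\big)^+ .
\]
We have $h/\lambda\to0$, $r/\lambda\to\infty$, $q^R\to0$ and $A/\lambda=O_P(1)$.
Hence $\xi-q^{B-A}\to0$ in probability.
Both terms are at most $q^{-h-A}$, which is bounded in $L^2$ because $\EE q^{-2A}=2^{2+1/\lambda}$.
Therefore
\[
\EE\xi=\EE q^{-A}\,\EE q^{B}+o(1)=2\cdot\tfrac12+o(1),
\]
and $\EE X(y)=\mu_k+o(1)$.

\emph{The dependence.}
The indicator of a candidate depends only on the gaps, clocks and variables $\zeta$ within $2k$ positions of its pivot.
We apply Proposition~\ref{prop:agg}, letting $\mathcal N_\alpha$ consist of the candidates whose pivot is within $4k$ positions of that of $\alpha$.
Then $b_1\le Cnk(\Sigma/k)^2$.

For $b_2$, take distinct candidates of lengths $s$ and $s'$.
If one is the reverse of the other, they cannot both be jumps.
Otherwise they are different pairs, and they share at most $k+R$ gaps.
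Both are errors with probability at most $q^{s+s'}(\tq/q)^{k+R}$.
The two conditions on the clocks hold with probability $O(1/k)$ if the pivots coincide.
If the pivots differ, they hold with probability $O(1/k^2)$, because the two intervals contain disjoint sets of $\lfloor k/3\rfloor$ items, each including its own pivot.
Thus
\[
b_1+b_2\le C\,\frac{n\Sigma^2}{k}\Big(\frac{\tq}{q}\Big)^{k+R}\le C\,\frac kn\,q^{-2r}\Big(\frac{\tq}{q}\Big)^{k+R}.
\]
If $\lambda\ge\ell$, the last factor is bounded, since $\tq/q\le1+\lambda^{-2}$.
The right side is then $O((k/n)^{9/10})$ by \eqref{eq:sigma}.
If $\lambda<\ell$, we use $k/n=O(\lambda q^k)$ to bound it by $C\lambda q^{-2r-R}\tq^{\,k}\le n^{-c+o(1)}$.
In both cases $b_1+b_2\to0$, which proves the first claim of the theorem.

For the other claims, let $a=\log(1+1/\lambda)$ and $ka=\log(2n/\ell)+x$ with $x$ bounded.
Then $\mu_k=(1+o(1))(\lambda+1)ae^{-x}$.
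The factor $(\lambda+1)a$ is $\Theta(1)$, and the lattice spacing $a$ is bounded.
When $\lambda\to\infty$, they tend to one and to zero, respectively.
\end{proof}

\subsection{Theorem~\ref{thm:opt}}\label{app:opt}

Let $\kappa=\ell/\log\ell$, and let $w_i$ be the number of items of $[n]$ that $i$ beats.
Then
\begin{equation}\label{eq:wins}
-B_i\le w_i+1-i\le A_i .
\end{equation}
The expected number of errors between $[n]$ and its complement is bounded, and $\EE|A_0-B_0|\le\sqrt{2\lambda\log2}$.
By the ergodic theorem, w.h.p.
\begin{equation}\label{eq:l1}
\sum_{i=1}^n|w_i+1-i|\le\tfrac32\sqrt\lambda\,n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
The algorithm adds at most $nW$ comparisons to those of Quicksort, so Lemma~\ref{lem:time}(a) bounds the total.

Let $k_0=2(\lambda+1)\ell$, so that $q^{k_0}\le n^{-2}$.
By Lemma~\ref{lem:pairs}(a) and a union bound, w.h.p.\ no error and no inversion of $\sigma$ has length at least $k_0$.
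Then $M(\sigma)<k_0$, and every pair with $|\sigma(i)-\sigma(j)|>W\ge3k_0$ has length above $k_0$.
Such a pair is awarded to the item that would have won the comparison.
Hence $\hat\sigma$ sorts the items by $w_i$.

We bound the total displacement as in \citet{cfr}.
Sorting minimizes $\sum_i|w_i+1-\tau(i)|$ over all rankings $\tau$.
The triangle inequality and \eqref{eq:l1} then give $\Delta(\hat\sigma)\le2\sum_i|w_i+1-i|\le3\sqrt\lambda\,n$.

For the maximum, let $u=\lceil2\ell/T\rceil=o(\kappa)$.
The number of errors $\{i,j\}$ with a given $i$ and $d_{ij}>T$ is Poisson with mean at most $2\lambda e^{-T}$.
It reaches $u$ with probability at most $(2\lambda e^{-T})^u\le n^{-2+o(1)}$, so we may assume that it is below $u$ for every $i\in[n]$.

Suppose that $M(\hat\sigma)\ge(1+\varepsilon)\kappa$.
Then $w_i\ge w_j$ for some $i<j$ with $s=j-i\ge(1+\varepsilon)\kappa$, and \eqref{eq:wins} gives $A_i+B_j\ge s$.
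The numbers of parameters in $(\theta_i,\theta_i+T]$ and in $[\theta_j-T,\theta_j)$ thus add up to at least $s'=s-2u$.
So, for some $0\le a\le s'$, the first $a$ and the last $s'-a$ of the $s$ gaps between $i$ and $j$ have sum at most $2T$.
These $s'$ gaps are distinct, so this has probability at most $(s'+1)(2\lambda T)^{s'}/s'!$.
The sum over $i$ and $s$ is at most $n\cdot n^{-1-\varepsilon+o(1)}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
Fix a partition of $[n]$ into groups.
Condition on $\bm\theta$, the outcomes between all pairs of labels, the set of labels in each group, and the internal randomness of the method.
This determines the rank that the method gives to each label, and the number $w(v)$ of wins of each label $v$.
An assignment $\pi$ of labels to items that respects the groups has conditional probability proportional to
\[
\exp\Big(\sum_vw(v)\,\theta_{\pi(v)}\Big)\Big/\prod_{i<j}(e^{\theta_i}+e^{\theta_j}).
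\]
The denominator does not depend on $\pi$, so the assignments in different groups are conditionally independent.
Exchanging two labels $v,v'$ changes the probability by a factor of at most $\exp(|w(v)-w(v')|\,d_{\pi(v)\pi(v')})$.

\emph{Maximum displacement.}
Let $k=\lceil(1-\varepsilon)\kappa\rceil$.
Use $\lfloor n/(k+1)\rfloor$ groups of $k+1$ consecutive items, with the remaining items as singletons.
Call such a group of $k+1$ items \emph{crowded} if its parameters differ by at most $1$ and its win counts differ by at most $5\kappa$.
This property is determined by the conditioning.
The first requirement holds independently for each group, with probability at least $e^{-\lambda}\lambda^k/k!=n^{-1+\varepsilon+o(1)}$.
By \eqref{eq:poi}, w.h.p.\ $A_i,B_i\le2\kappa$ for all $i\in[n]$, and then \eqref{eq:wins} gives the second requirement for every group.
So w.h.p.\ at least $n^{\varepsilon/2}$ groups are crowded.

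In a crowded group $\{a,\dots,a+k\}$, the exchange bound shows that any given label is any given item with conditional probability at least $e^{-5\kappa}/(k+1)=n^{-o(1)}$.
The $k+1$ labels receive distinct ranks, so one of them has rank at most $a$ or at least $a+k$.
That label is displaced by at least $k$ if it is the item at the opposite end of the group.
By independence, $M(\tau)<k$ has conditional probability at most $(1-n^{-o(1)})^{n^{\varepsilon/2}}\to0$.

\emph{Total displacement.}
Let $\lambda\ge1$ and $b=\lceil\sqrt\lambda\rceil$.
Use as groups at least $n/3$ disjoint pairs $\{i,i+b\}$, with the remaining items as singletons.
Summing over these pairs, the law of large numbers and \eqref{eq:l1} give, w.h.p.,
\[
\sum d_{i,i+b}\le b(\theta_n-\theta_1)\le3n/\sqrt\lambda,\qquad \sum|w_{i+b}-w_i|\le3\sqrt\lambda\,n .
\]
At least $n/6$ of the pairs then have $d_{i,i+b}\le36/\sqrt\lambda$ and $|w_{i+b}-w_i|\le36\sqrt\lambda$.
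These pairs are determined by the conditioning.
By the exchange bound, each is an inversion of $\tau$, independently, with conditional probability at least an absolute constant.
An inverted pair contributes at least $b$ to $\Delta(\tau)$.
Chebyshev's inequality now gives $\Delta(\tau)\ge c\sqrt\lambda\,n$ w.h.p.
\end{proof}

\end{document}
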